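# An Exact Master Equation for Prescribed-Time Synchronization of Multiweighted Directed Networks with Generic Diagonal Inner Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks which nonlinear node dynamics can be synchronized in prescribed time (PT) on all multiweighted and directed complex networks (MWDCNs) with cooperative, strongly connected sum matrices. The inner coupling matrices are diagonal and nonnegative, and no two state components receive proportional weights from the layers. For locally Lipschitz dynamics of dimension $n$, we prove that the worst-case envelope of the node states over all such networks is exactly the solution of one ordinary differential equation of dimension $2n$. This equation is a classical upper bound, and we show that fixed topologies approach it arbitrarily closely. We obtain a necessary and sufficient condition for PT synchronization with a network-independent bound on the states, and the exact worst-case transverse growth rate for linear dynamics. For $C^1$ dynamics with a quasi-homogeneous principal part, including polynomials, we introduce a scalar index. If it is negative, every network synchronizes at every prescribed time. If it is positive, the error of some network diverges at the prescribed time $T$, for the regulator $T-t$ and all small $T$. The PT results extend to pinning control. Finally, four Lorenz oscillators on a directed ring are shown to blow up at the prescribed time, from an open set of initial values, for every power regulator and every sufficiently large coupling strength.

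## I. Introduction

Much of synchronization theory rests on separating the node dynamics from the topology. For a single-weighted network, the master stability function reduces local synchronization to an equation of the dimension of one node [1]. Global synchronization and pinning control are treated by Lyapunov functions built from the left null vector of the coupling matrix [2], [3].

PT control fixes the settling time in advance, by means of a gain that grows without bound [4]. Xu and Liu [5] applied it to MWDCNs, where each layer has its own outer coupling matrix (OCM) and inner coupling matrix (ICM). For diagonal ICMs, their condition on the topology is that one sum matrix per state component be cooperative and strongly connected. They assume one-sided Lipschitz (QUAD) node dynamics and suggest stronger nonlinearities for further study. Sufficient conditions for asymptotic synchronization of MWDCNs are given in [6], [7].

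With several layers, both classical tools run into difficulty. The left null vectors differ from component to component. The master stability reduction requires commuting OCMs or related structure [8]–[10]. Otherwise one uses equations whose dimension grows with the network [11], or approximations [12]. The same difficulty appears for Turing instability on multiplex networks [13], [14]. To our knowledge, no exact low-dimensional description was available of what nonlinear nodes can do under arbitrary noncommuting OCMs.

We give one for the worst case over topologies. For diagonal ICMs satisfying Assumption 1 below, the contributions are the following.

1. The worst-case envelope solves a $2n$-dimensional *master equation*, for any locally Lipschitz node dynamics and any positive continuous gain (Theorem 1). For linear dynamics, the worst-case transverse growth rate is the Perron root of an $n\times n$ matrix (Theorem 2).

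2. PT synchronization with a network-independent bound on the states is equivalent to boundedness of the master solution (Theorem 3). For dynamics with a quasi-homogeneous principal part, the sign of one index, when nonzero, decides whether PT synchronization holds for all networks and all protocol parameters, without any uniformity requirement (Theorem 4).

3. We give a test for failure at all large coupling strengths under power regulators (Theorem 5), and verify it for Lorenz oscillators. Examples show that QUAD is neither sufficient nor necessary for PT synchronization on all networks.

As an upper bound, the master equation goes back to Müller [15]. It also underlies the invariant rectangles of reaction–diffusion theory [16], [17] and the tight embeddings of mixed-monotone systems [18]. For an isolated node it is usually very conservative. Our contribution is the converse: it cannot be improved for MWDCNs with constant OCMs. Blow-up caused by unequal diffusion rates is known for particular parabolic systems [19]. Our use of the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma follows small-gain theory [20]. The passage from a self-similar solution to a true one follows the approach of [21].

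Section II contains definitions and lemmas, and Section III the main results. Section IV gives examples, and Section V concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the maximum norm and $x^d$ for the $d$-th component of $x\in\mathbb R^n$. Vector inequalities are componentwise.

Fix diagonal ICMs $\Gamma^w=\mathrm{diag}(\gamma_1^w,\dots,\gamma_n^w)$, $w=1,\dots,W$. A *network* consists of a size $N\ge2$ and constant zero-row-sum OCMs $M^1,\dots,M^W\in\mathbb R^{N\times N}$. For $i\ne j$, node $i$ *listens* to node $j$ in layer $w$ with weight $M^w_{ij}$. The coupling operator and the sum matrices are

$$(\mathcal Mx)_i=\sum_{w=1}^W\sum_{j=1}^N M^w_{ij}\Gamma^wx_j,\qquad M^{[d]}=\sum_{w=1}^W\gamma_d^wM^w .$$

**Definition 1.** A network is *admissible* if every $M^{[d]}$ is irreducible with nonnegative off-diagonal entries. It is *positive* if all off-diagonal entries of all OCMs are positive.

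Admissibility is the topological condition of [5].

**Assumption 1.** All $\gamma_d^w\ge0$, all $s_d=\sum_w\gamma_d^w$ are positive, and the probability vectors $\pi_d=(\gamma_d^1,\dots,\gamma_d^W)/s_d$, $d=1,\dots,n$, are pairwise distinct.

For two positive definite diagonal ICMs, this only says that the ratios $\gamma_d^1/\gamma_d^2$ are distinct. Under Assumption 1, positive networks are admissible. The assumption is used only in the converse statements.

**Definition 2.** A *regulator* is a continuous, positive, nonincreasing function $\mathcal C$ on $[0,T)$ that tends to zero and satisfies $\int_0^T dt/\mathcal C(t)=\infty$. The *power regulators* are $(T-t)^m$, $m\ge1$.

For a box $B=[l,u]=\{x:l\le x\le u\}$ and a vector field $f$, define

$$\overline f^{\,d}(B)=\max\{f^d(x):x\in B,\ x^d=u_d\},\qquad \underline f^{\,d}(B)=\min\{f^d(x):x\in B,\ x^d=l_d\}.$$

The first lemma concerns systems of the form

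$$\dot x_i^d=f^d(t,x_i)+\sum_{j\ne i}a^d_{ij}(t)\,(x_j^d-x_i^d).\tag{1}$$

Here the $a_{ij}^d\ge0$ are continuous. The field $f$ is continuous, and locally Lipschitz in $x$, locally uniformly in $t$.

**Lemma 1.**

(a) Let $B(t)=[l(t),u(t)]$ be $C^1$ on $[0,t_1]$, with $\dot u_d\ge\overline f^{\,d}(t,B)$ and $\dot l_d\le\underline f^{\,d}(t,B)$ for all $d$. If all $x_i(0)\in B(0)$, then the solution of (1) exists on $[0,t_1]$ and all $x_i(t)\in B(t)$.

(b) Let $f$ be globally $H$-Lipschitz in $x$. Let $x$ solve (1), and let a $C^1$ function $y$ satisfy (1) up to an additive residual $R(t)$. Then

$$\|x(t)-y(t)\|\le e^{Ht}\Big(\|x(0)-y(0)\|+\int_0^t\|R(s)\|\,ds\Big).$$

*Proof.* (a) Work on a compact interval of existence, with a corresponding Lipschitz constant $H$. Put $\delta=\max_{i,d}\max\{0,\ x_i^d-u_d,\ l_d-x_i^d\}$.

Suppose $x_i^d-u_d=\delta$. Then $x_i^d=\max_jx_j^d$, so its coupling term is nonpositive. The componentwise projection $\hat x$ of $x_i$ onto $B$ satisfies $\hat x^d=u_d$ and $\|x_i-\hat x\|\le\delta$. Hence

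$$\dot x_i^d-\dot u_d\le f^d(t,x_i)-f^d(t,\hat x)\le H\delta .$$

Lower faces are treated in the same way. Thus the right derivative of $\delta$ is at most $H\delta$, and $\delta\equiv0$. This also excludes escape before $t_1$.

(b) Apply the same argument to a component of $x-y$ of largest modulus. The right derivative of $\|x-y\|$ is at most $H\|x-y\|+\|R\|$. ∎

The estimate in (b) depends neither on the number of nodes nor on the weights.

**Lemma 2.** Let $E$ be Hurwitz, $\mathcal C$ a regulator and $\eta>0$. If $\dot\xi=\phi(t)+\eta E\xi/\mathcal C(t)$ on $[0,T)$ and $\|\phi\|\le H\|\xi\|$, then $\xi(t)\to0$ as $t\to T$.

*Proof.* Let $PE+E^\top P=-I$ and $V=\xi^\top P\xi$. Then $\dot V\le(c_1-c_2/\mathcal C)V$ for constants $c_1,c_2>0$. As in [5], divergence of $\int_0^Tdt/\mathcal C$ gives $V\to0$. ∎

The next lemma constructs a nonsynchronous equilibrium from one outward-pointing vector on each face of a box.

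**Lemma 3.** Let Assumption 1 hold. Let $b$ be a continuous vector field on a box $B=[l,u]$ with $l\neq u$. Suppose that

- $\overline b^{\,d}(B)>0>\underline b^{\,d}(B)$ whenever $l_d<u_d$;
- $b^d\equiv0$ on $B$ whenever $l_d=u_d$.

Then there are a positive network and distinct points $z_1,\dots,z_N\in B$ such that $b(z_i)+(\mathcal Mz)_i=0$ for all $i$.

*Proof.* Components with $l_d=u_d$ impose no condition. Discard them and assume $l<u$.

In the relative interior of each face, choose a point where $b$ points strictly outward. Let $P$ be the convex hull of these $2n$ points. Each of them is the unique maximizer on $P$ of the corresponding function $\pm x^d$.

Let $O\subset B$ be a closed Euclidean ball and put $K=(1-\varepsilon)P+\varepsilon O\subset B$. Every boundary point of $K$ has a unique outer unit normal. Exactly one boundary point has a given coordinate normal $\pm\mathbf e_d$, and it tends to the corresponding chosen point as $\varepsilon\to0$. Fix $\varepsilon>0$ so that $\pm b^d>0$ at each of these points.

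We claim that, for every sufficiently fine finite net $Z\subset\partial K$,

$$b(z)\in\operatorname{int}\operatorname{cone}\{\Gamma^w(z-z'):z'\in Z,\ 1\le w\le W\}\quad\text{for all }z\in Z.\tag{2}$$

If not, take nets with mesh tending to zero, and separate $b(z)$ from the cone at a point where (2) fails. A convergent subsequence gives $z\in\partial K$ and a Euclidean unit vector $p$ such that

$$p^\top b(z)\le0,\qquad p^\top\Gamma^w(z-z')\ge0\quad\text{for all }z'\in K\text{ and all }w.$$

Therefore $\Gamma^wp=c_w\nu$, where $\nu$ is the normal at $z$ and $c_w\ge0$. Summing over $w$ gives $s_dp^d=c\,\nu^d$ with $c=\sum_wc_w>0$. Hence $\pi_d=(c_1,\dots,c_W)/c$ whenever $p^d\ne0$.

By Assumption 1, this happens for only one $d$. Thus $p=\nu=\pm\mathbf e_d$ and $p^\top b(z)>0$, a contradiction. This proves (2).

An interior point of a finitely generated cone is a combination of all the generators with positive coefficients. Take $Z$ as the node set and these coefficients as the weights $M^w_{ij}$. ∎

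The last lemma is a standard perturbation result.

**Lemma 4.** Let $G$ be $C^1$, $G(z^*)=0$ and $\beta\ge0$. Suppose no eigenvalue of $A=DG(z^*)$ has real part $-\beta$. For each sufficiently small $\rho>0$ there is $\varepsilon>0$ with the following property.

Let $R(\tau,z)$ be continuous, $\varepsilon$-Lipschitz in $z$, and bounded by $\varepsilon e^{-\beta\tau}$, for $\tau\ge0$ and $\|z-z^*\|\le\rho$. Then $z'=G(z)+R(\tau,z)$ has a solution with $\|z(\tau)-z^*\|\le\rho e^{-\beta\tau}$ for all $\tau\ge0$. If $\beta=0$ and $A$ is Hurwitz, every solution starting close enough to $z^*$ satisfies this bound.

*Proof.* The function $v=e^{\beta\tau}(z-z^*)$ obeys $v'=(A+\beta I)v+\mathcal N(\tau,v)$, with $\|\mathcal N(\tau,0)\|\le\varepsilon$. On $\|v\|\le\rho$, the Lipschitz constant of $\mathcal N$ is at most $\varepsilon+o(1)$ as $\rho\to0$.

Since $A+\beta I$ has no eigenvalue on the imaginary axis, it has an integrable Green function $\mathcal G$ on $\mathbb R$. For small $\rho$, and then small $\varepsilon$, the map

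$$v\mapsto\int_0^\infty\mathcal G(\tau-s)\,\mathcal N(s,v(s))\,ds$$

is a contraction of the $\rho$-ball of bounded continuous functions into the $\rho/2$-ball. Its fixed point gives the solution. In the Hurwitz case, add $e^{A\tau}v(0)$ to the map. ∎

## III. PT Synchronization and Control for MWDCNs

We study the model of [5],

$$\dot x_i=f(x_i)+g(t)\sum_{w=1}^W\sum_{j=1}^NM^w_{ij}\Gamma^wx_j,\qquad g(t)=\frac{\eta}{\mathcal C(t)}.\tag{3}$$

For an admissible network it has the form (1), with $a^d_{ij}=gM^{[d]}_{ij}$.

### A. The master equation

The *master equation* for a box $B(t)=[l(t),u(t)]$ is

$$\dot u_d=\overline f^{\,d}(B),\qquad \dot l_d=\underline f^{\,d}(B),\qquad d=1,\dots,n.\tag{4}$$

Writing $x^e=l_e+\theta_e(u_e-l_e)$ with $\theta_e\in[0,1]$ shows that its right-hand side is locally Lipschitz. Comparing two points that differ only in component $d$ gives $\dot u_d-\dot l_d\ge-H(u_d-l_d)$ locally. Hence $l<u$ is preserved.

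In this subsection, $f$ may depend on time as in (1), and $g$ may be any positive continuous function.

**Theorem 1.** Let Assumption 1 hold, and let $B(t)$ solve (4) on $[0,t_1]$ with $l(0)<u(0)$.

(i) On every admissible network, a solution of (3) with all $x_i(0)\in B(0)$ satisfies $x_i(t)\in B(t)$ on $[0,t_1]$.

(ii) For every $\varepsilon>0$, there are a positive network and initial values in $B(0)$ such that, for all $d$ and all $t\in[0,t_1]$,

$$\max_ix_i^d(t)\ge u_d(t)-\varepsilon,\qquad \min_ix_i^d(t)\le l_d(t)+\varepsilon.\tag{5}$$

In particular, the supremum of $|x_i^d(t)-x_j^d(t)|$ over admissible networks and initial values in $B(0)$ is exactly $u_d(t)-l_d(t)$.

*Proof.* Part (i) is Lemma 1(a).

For (ii), use $\int_0^tg$ as the new time. This replaces $f$ by $f/g$ in both (3) and (4), so we may assume $g\equiv1$. By (i), we may cut $f$ off outside a neighborhood of the boxes, and assume that it is bounded and globally $H$-Lipschitz in $x$.

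We construct three systems of the form (1). Each has an approximate solution with arbitrarily small integrated residual. By Lemma 1(b), each step then costs an arbitrarily small amount in (5).

*Step 1: time-varying weights.* Take $2n$ nodes, labelled $(d,\pm)$. Assign to $(d,+)$ a curve $y$ with

$$y^d=u_d,\qquad y^e=l_e+\theta_e(t)(u_e-l_e)\quad(e\ne d).$$

The function $f^d(t,y)$ is uniformly continuous in $(t,\theta)$, and its maximum over $\theta\in[0,1]^{n-1}$ is $\dot u_d(t)$. A step function $\theta(t)$ with values in $(0,1)^{n-1}$ therefore achieves this maximum up to an arbitrarily small error. Smoothing its jumps gives a $C^1$ curve for which $\int_0^{t_1}|\dot u_d-f^d(t,y)|\,dt$ is arbitrarily small. Treat $(d,-)$ in the same way, with $y^d=l_d$.

Give node $(d,\pm)$ no inputs in component $d$. In component $e\ne d$, put $\omega=\dot y^e-f^e(t,y)$, and let the node listen to $(e,+)$ and $(e,-)$ with the continuous weights

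$$\frac{\max(\omega,0)}{u_e-y^e}\qquad\text{and}\qquad\frac{\max(-\omega,0)}{y^e-l_e}.$$

These components satisfy (1) exactly, and the others have small integrated residual. The true solution with the same initial values thus satisfies (5) with arbitrarily small error.

Extend the weights as constants outside $[0,t_1]$ and mollify them. They become smooth, nonnegative, and constant for $t\le-1$. Also replace $f$, until the end of the proof, by a uniformly close function that is smooth in $(t,x)$ and $H$-Lipschitz in $x$. By Lemma 1(b), both changes have an arbitrarily small effect, and the effect of the second is small uniformly over all systems (1).

Write the resulting system and its solution as $\dot X=F(t,X)+A(t)X$. Here and below, $F$ applies $f$ at each node.

*Step 2: constant weights.* We store the time dependence along a directed chain. Let $Y(t,c)$ solve

$$\partial_tY=F(t,Y)+A(t+c)Y,\qquad Y(0,c)=X(0),$$

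and put $U(t,s)=Y(t,s-t)$. Then $U$ is smooth, $U(t,t)=X(t)$, and

$$\partial_tU+\partial_sU=F(t,U)+A(s)U.$$

Moreover, $U$ does not depend on $s$ for $s\le-1$.

Let $\zeta_k=-1+k\delta$ for $0\le k\le\lceil(t_1+1)/\delta\rceil$. Take one copy of the $2n$ nodes for each $k$, with

$$\dot X_k=F(t,X_k)+A(\zeta_k)X_k+\delta^{-1}(X_{k-1}-X_k),\qquad X_k(0)=X(0).$$

The last term is omitted for $k=0$. This is a system (1) with constant weights. The functions $U(t,\zeta_k)$ satisfy it with residual $O(\delta)$, uniformly in $k$ and $t$. Hence $X_k(t)=X(t)+O(\delta)$ whenever $|\zeta_k-t|\le\delta$, and (5) is preserved up to $O(\delta)$.

*Step 3: the given ICMs.* So far, each component has had its own weights. Denote the constant weights from Step 2 by $a^d_{ij}$, and the smooth solution by $x_i(t)$. For large $c$, the numbers

$$p^d_{ij}=\frac{a^d_{ij}}{c\,s_d}\quad(j\ne i),\qquad p^d_{ii}=1-\sum_{j\ne i}p^d_{ij}$$

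form stochastic matrices.

For a word $\alpha$ of length $L$ in the alphabet $\{1,\dots,W\}$, let $\hat d(\alpha)$ be an index $d$ for which $\pi_d$ is nearest to the vector of letter frequencies of $\alpha$. If the letters are independent with law $\pi_d$, then $\hat d(\alpha)=d$ with probability tending to one as $L\to\infty$. This follows from Assumption 1 and the law of large numbers.

Delete the old arcs. Add a node $(i,\alpha)$ for each old node $i$ and each word $\alpha$ of length at most $L$, and connect the nodes as follows.

- Node $i$ listens to $(i,\emptyset)$ in every layer, with weight $c$.
- If $|\alpha|<L$, node $(i,\alpha)$ listens to $(i,\alpha w)$ in layer $w$, with weight $\Lambda$, for each $w$.
- If $|\alpha|=L$, node $(i,\alpha)$ listens to each old node $j$ in every layer, with weight $\Lambda p_{ij}^{\hat d(\alpha)}$.

The states $v$ of the new nodes obey $\dot v=F(t,v)+\Lambda(Ex-Gv)$. Here $E$ and $G$ do not depend on $\Lambda$, and $G$ is triangular with diagonal entries $s_d>0$.

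Put $v_0=G^{-1}Ex$. Solving from the longest words downward shows that the $d$-th component of each new node in $v_0$ is a convex combination of the $x_j^d$. In particular,

$$(v_0)^d_{(i,\emptyset)}=\sum_{|\alpha|=L}\pi_d^{\otimes L}(\alpha)\sum_jp_{ij}^{\hat d(\alpha)}x_j^d\ \longrightarrow\ \sum_jp^d_{ij}x^d_j$$

uniformly on $[0,t_1]$ as $L\to\infty$. Thus the coupling term $c\,s_d\big((v_0)^d_{(i,\emptyset)}-x_i^d\big)$ of node $i$ tends to $\sum_{j\neq i}a^d_{ij}(x_j^d-x_i^d)$.

Fix a large $L$, and set

$$v=v_0+\Lambda^{-1}G^{-1}\big(F(t,v_0)-\dot v_0\big).$$

The residual at the new nodes is $(\dot v-\dot v_0)-(F(t,v)-F(t,v_0))=O(1/\Lambda)$. The residual at the old nodes is small by the preceding limit. For large $\Lambda$, the true solution starting at $(x(0),v_0(0))$ is therefore as close to $(x,v)$ as we wish. All its initial values lie in $B(0)$.

Finally, add a sufficiently small positive number to every off-diagonal entry of every OCM, adjust the diagonals, and restore $f$. One more application of Lemma 1(b) gives (5). ∎

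For a real matrix $J$, let $J^\#$ have the same diagonal as $J$ and off-diagonal entries $|J_{de}|$. If $f=J(t)x$ and $l(0)=-u(0)$, then (4) reduces to

$$\dot u=J^\#(t)\,u,\qquad l=-u.\tag{6}$$

Taking $J(t)$ to be the Jacobian along a synchronous trajectory, we obtain the exact worst-case finite-time amplification of linearized errors. The trajectory may be chaotic. For constant $J$, the bound is also exact at the level of eigenvalues. We call an eigenvalue *transverse* if it belongs to the linear system for the differences $x_i-x_N$.

**Theorem 2.** Let Assumption 1 hold, $f(x)=Jx$ and $g\equiv1$. Let $\mu$ be the Perron root of $J^\#$, that is, its largest real eigenvalue. The supremum of the real parts of transverse eigenvalues over all admissible networks is $\mu$. Moreover, every real $\lambda<\mu$ is a transverse eigenvalue of some positive network.

*Proof.* By (6), every solution is $O(\|e^{tJ^\#}\|)$. This gives the upper bound.

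Take $v\ge0$, $v\ne0$, with $J^\#v=\mu v$. Put $B=[-v,v]$ and $b(x)=(J-\lambda I)x$. Then $\overline b^{\,d}(B)=-\underline b^{\,d}(B)=(\mu-\lambda)v^d$, so Lemma 3 applies. It gives a nonsynchronous eigenvector with eigenvalue $\lambda$. ∎

**Remark 1.** A stable equilibrium with Jacobian $J$ thus has a Turing instability on some admissible network if and only if $\mu>0$. For $n=2$ and $J_{11},J_{22}<0$, the condition is $|J_{12}J_{21}|>J_{11}J_{22}$. No self-activating component is needed.

### B. PT synchronization without control

From now on, $f$ is autonomous and $g=\eta/\mathcal C$ for a regulator $\mathcal C$.

**Definition 3.** A solution of (3) achieves *PT synchronization* if it exists on $[0,T)$ and $x_i(t)-x_j(t)\to0$ as $t\to T$, for all $i,j$. The field $f$ is *universally PT-synchronizable* if this holds for all admissible networks, initial values, $T>0$, $\eta>0$ and regulators.

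**Theorem 3.** Let Assumption 1 hold and let $f$ be locally Lipschitz. Fix $T$, $\eta$, a regulator, and a box $B_0$ with nonempty interior. The following are equivalent.

(a) The solution of (4) starting at $B_0$ exists and is bounded on $[0,T)$.

(b) On every admissible network, every solution starting in $B_0$ achieves PT synchronization, and all these solutions obey a common bound.

*Proof.* Assume (a). Theorem 1(i) confines all solutions to one compact box, on which $f$ is Lipschitz. The differences $\xi_i=x_i-x_N$ then satisfy $\dot\xi=\phi+gE\xi$ with $\|\phi\|\le H\|\xi\|$. By the Perron–Frobenius theorem, each $M^{[d]}$ has a simple zero eigenvalue, and its other eigenvalues have negative real parts. The latter are the eigenvalues of $E$. Lemma 2 gives (b).

If (a) fails, the maximal solution of (4) is unbounded on its interval of existence within $[0,T)$. Theorem 1(ii) then excludes a common bound. ∎

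Condition (a) involves neither $\eta$ nor the regulator. Tuning the protocol therefore cannot change whether (b) holds.

We now remove the requirement of a common bound, for dynamics with a scaling at infinity. Fix $q_1,\dots,q_n>0$, and put $Q=\mathrm{diag}(q_d)$ and $\Delta_r=\mathrm{diag}(r^{q_d})$.

**Definition 4.** A $C^1$ field $f$ has the *principal part* $h\in C^1$ if $h(\Delta_rx)=r\Delta_rh(x)$ for all $r>0$ and, for some $\kappa>0$,

$$f_r(x):=r^{-1}\Delta_r^{-1}f(\Delta_rx)=h(x)+O(r^{-\kappa})\qquad(r\to\infty)$$

in $C^1$ on bounded sets. The *box index* of $h$ is

$$\chi(h)=\inf_{l<0<u}\ \max_d\ \max\left\{\frac{\overline h^{\,d}([l,u])}{u_d^{\,1+1/q_d}},\ \frac{-\underline h^{\,d}([l,u])}{|l_d|^{1+1/q_d}}\right\}.\tag{7}$$

A polynomial field of degree $p\ge2$ has its terms of degree $p$ as a principal part, with all $q_d=1/(p-1)$. Unequal $q_d$ can be more informative.

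**Remark 2.** For any one box with $l<0<u$, the index lies between the smallest and the largest of the $2n$ ratios in (7). Indeed, these ratios are invariant under $\Delta_r$. Dilate the given box until it touches a face of any other such box from inside. On that face, the ratio of the outer box is at least that of the inner box.

**Theorem 4.** Let Assumption 1 hold, and let $f$ have the principal part $h$.

(i) If $\chi(h)<0$, then $f$ is universally PT-synchronizable.

(ii) If $\chi(h)>0$, it is not. More precisely, for every $\eta>0$ there are a positive network and $T_0>0$ with the following property. For each $T\le T_0$ and $\mathcal C=T-t$, some solution exists on $[0,T)$ and satisfies $\max_{i,j}\|x_i(t)-x_j(t)\|\to\infty$ as $t\to T$.

*Proof.* (i) There is a box $B$, with $0$ in its interior, on whose faces $h$ points strictly inward. The same holds for $f_r$ when $r$ is large. Thus $f$ points inward on the faces of $\Delta_rB$. These boxes exhaust $\mathbb R^n$, so Lemma 1(a) bounds every solution. Lemma 2 applies as in Theorem 3.

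(ii) We find a box with outward-pointing vectors, convert it into a self-similar profile, and then restore the lower-order terms.

*Step 1: the box.* Describe boxes containing $0$ by $y=(u,-l)\in\mathbb R^{2n}_{\ge0}$. Put $\Phi(y)=(\overline h,-\underline h)$ and $q_{n+d}=q_d$. The map $\Phi$ is continuous. Since $h(0)=0$, we have $\Phi_k(y)\ge0$ whenever $y_k=0$.

Fix $0<\mu<\chi(h)$. In the simplex $\Sigma=\{y\ge0:\sum_ky_k=1\}$, consider the relatively open sets

$$O_k=\{y\in\Sigma:\Phi_k(y)<\mu y_k^{1+1/q_k}\}\subset\{y_k>0\}.$$

The open form of the KKM lemma [22] states that relatively open sets $O_k$ have a common point if every $y\in\Sigma$ belongs to some $O_k$ with $y_k>0$. A common point would give $\chi(h)<\mu$. Hence the $O_k$ do not cover $\Sigma$.

We obtain a nonzero $y\ge0$ such that $\Phi_k(y)>0$ whenever $y_k>0$. Among all such vectors, choose one with maximal support. Then $\Phi_k(y)=0$ whenever $y_k=0$, since otherwise $y_k$ could be increased slightly. Let $B=[l,u]$ be its box. If $l_d=u_d=0$, then $h^d\equiv0$ on $B$.

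*Step 2: the profile.* Put $b(x)=h(x)-\sigma Qx$. Choose $\sigma>0$ so small that $b$ still points strictly outward somewhere on each face with $y_k>0$.

Let $v$ be the center of $B$. Whenever exactly one of $l_d,u_d$ is zero, move that endpoint to $r^{q_d}v^d$, with $r>0$ small. The point $\Delta_rv$ lies on every moved face, and

$$b^d(\Delta_rv)=r^{q_d}\big(rh^d(v)-\sigma q_dv^d\big).$$

For small $r$, this has the sign of $-v^d$, which is the outward sign on the moved face. The strict inequalities on the other faces persist by continuity.

The new box satisfies the hypotheses of Lemma 3. We obtain a positive network and distinct points $z_i^*$ with

$$h(z_i^*)-\sigma Qz_i^*+(\mathcal Mz^*)_i=0.\tag{8}$$

*Step 3: the solution.* In (3), substitute $x_i=\Delta_{g(t)}z_i$ and $\tau=\int_0^tg$. The dilations commute with the ICMs, so

$$\frac{dz_i}{d\tau}=f_g(z_i)-\frac{\dot g}{g^2}\,Qz_i+(\mathcal Mz)_i.\tag{9}$$

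First take $\eta=1/\sigma$ and $\mathcal C=T-t$. Then $\dot g/g^2=\sigma$ and $g=e^{\sigma\tau}/(\sigma T)$. Near $z^*$, the right-hand side of (9) differs from the autonomous field in (8) by $O\big((\sigma T)^\kappa e^{-\kappa\sigma\tau}\big)$ in $C^1$.

Choose $\beta\in(0,\kappa\sigma)$ such that no eigenvalue of the Jacobian of that field at $z^*$ has real part $-\beta$. For all small $T$, Lemma 4 gives a solution $z(\tau)\to z^*$. Since $z_1^*\ne z_2^*$, we have $\|x_1-x_2\|=\|\Delta_g(z_1-z_2)\|\to\infty$.

For any other $\eta$, multiply the OCMs by $1/(\sigma\eta)$. ∎

**Remark 3.** Adding $\mu|x^d|^{1/q_d}x^d$ to every $f^d$ adds $\mu$ to the index. Hence $f$ remains universally PT-synchronizable under all sufficiently small perturbations of this form if and only if $\chi(h)<0$. Theorem 4 does not decide the case $\chi(h)=0$, and no criterion based on $h$ alone can. For $n=1$ and $q_1=1/2$, both $f=0$ and $f=x^2$ have $h=0$.

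Under a nondegeneracy condition, one network fails for every prescribed time and every power regulator.

**Theorem 5.** Let $f$ have the principal part $h$. Suppose that, on some network, the system $z_i'=h(z_i)+(\mathcal Mz)_i$ has a nonsynchronous hyperbolic equilibrium. Fix $T>0$ and $\mathcal C=(T-t)^m$ with $m\ge1$. Then, for all sufficiently large $\eta$, some solution of (3) exists on $[0,T)$ and its synchronization error tends to infinity as $t\to T$. If the Jacobian at the equilibrium is Hurwitz, this holds for a nonempty open set of initial values.

*Proof.* We have $g\ge\eta/T^m$ and $0\le\dot g/g^2\le mT^{m-1}/\eta$. As $\eta\to\infty$, the right-hand side of (9) therefore tends to $h(z_i)+(\mathcal Mz)_i$ in $C^1$ on bounded sets, uniformly in $\tau$. Apply Lemma 4 with $\beta=0$ and with $\rho$ so small that two distinct node states stay a positive distance apart. ∎

### C. PT synchronization with pinning control

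Let $\Gamma$ be diagonal and positive definite, and let the target satisfy $\dot x_0=f(x_0)$. Pinning the first node gives

$$\dot x_i=f(x_i)+g(t)(\mathcal Mx)_i-\delta_{i1}\,g(t)\,\Gamma(x_i-x_0),\tag{10}$$

where $\delta_{i1}$ is the Kronecker symbol. PT synchronization now means that $x_i-x_0\to0$ for all $i$. We count $x_0(0)$ among the initial values.

**Theorem 6.** Theorems 3 and 4 hold for (10) under the same assumptions.

*Proof.* Regard the target as a node without inputs. Then (10) has the form (1), so Lemma 1 applies. The matrices $M^{[d]}-\mathrm{diag}(\Gamma_{dd},0,\dots,0)$ are Hurwitz [3]. Thus Lemma 2 applies to the errors $x_i-x_0$ of any bounded solution. This proves both sufficiency statements.

For necessity in Theorem 3, adjoin the target and a new pinned node just before the last perturbation in the proof of Theorem 1. Their influence on the other nodes is then arbitrarily small.

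For Theorem 4(ii), take $x_0(0)=0$ and $T$ small. After the OCMs are rescaled, pinning adds two terms to (9). One is a constant multiple of $-\Gamma z_1$. The other is $O(g^{-\min_dq_d})$, and joins the perturbation after $\kappa$ is decreased.

To balance the first term, place the pinned node at an interior point of the convex hull of $Z$ in the proof of Lemma 3. Its cone in (2) is the whole space, and the cones of the other nodes can only grow. In the discarded components, the term is zero. Step 3 now applies as before. ∎

## IV. Numerical Examples

The examples are verified by direct calculation. The first two use a directed ring of four nodes with two layers and unit weights:

$$M^1=\begin{pmatrix}-1&1&0&0\\0&0&0&0\\0&0&-1&1\\0&0&0&0\end{pmatrix},\qquad M^2=\begin{pmatrix}0&0&0&0\\0&-1&1&0\\0&0&0&0\\1&0&0&-1\end{pmatrix}.$$

This ring is admissible for any positive definite diagonal ICMs.

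**Example 1 (Lorenz oscillators).** Let

$$f(x,y,z)=\big(10(y-x),\ 28x-y-xz,\ xy-\tfrac83z\big).$$

For $q=(1,2,2)$, the principal part is $h=(10y,-xz,xy)$. Remark 2, applied to $[-1,1]^3$, gives $\chi(h)\ge1$.

Take $\Gamma^1=\mathrm{diag}(1,12,6)$ and $\Gamma^2=\mathrm{diag}(6,1,6)$, and put $S=\mathrm{diag}(-1,-1,1)$. The system in Theorem 5 has the equilibrium

$$z_1^*=(6,\ 0.9,\ 1.8),\quad z_2^*=(-3,\ 1.8,\ 0.9),\quad z_3^*=Sz_1^*,\quad z_4^*=Sz_2^*.$$

On the two invariant subspaces $(\xi_3,\xi_4)=\pm(S\xi_1,S\xi_2)$, its Jacobian is

$$\begin{pmatrix}Dh(z_1^*)-\Gamma^1&\Gamma^1\\ \pm\Gamma^2S&Dh(z_2^*)-\Gamma^2\end{pmatrix}.$$

The characteristic polynomials are

$$p_+=\lambda^6+32\lambda^5+439\lambda^4+3144\lambda^3+10404\lambda^2+2160\lambda+1944,$$

$$p_-=\lambda^6+32\lambda^5+475\lambda^4+3828\lambda^3+17892\lambda^2+49464\lambda+75168.$$

Rounded to integers, the first columns of their Routh arrays are

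$$(1,32,341,2173,10026,1556,1944)\quad\text{and}\quad(1,32,355,2356,9906,24818,75168).$$

Both polynomials are therefore Hurwitz. By Theorem 5, for every $T$, every power regulator and all large $\eta$, the error diverges at $T$ from an open set of initial values.

The multiple weights are responsible. In an admissible single-weighted network, the sum matrices share a positive left null vector $\psi$. The coupling then does not increase $\sum_i\psi_i\big(x_i^2+y_i^2+(z_i-38)^2\big)$, and the contribution of $f$ to its derivative is bounded above. This is the usual semipassivity argument [23]. All solutions are bounded on $[0,T)$, so Lemma 2 gives PT synchronization.

**Example 2 (Stuart–Landau oscillators).** Identify $\mathbb R^2$ with $\mathbb C$, and let

$$f(A)=aA+h(A),\qquad h(A)=-(1+\mathrm ic)|A|^2A,$$

with $a\in\mathbb C$, $c\in\mathbb R$ and $q=(\frac12,\frac12)$. On the face $A=1+\mathrm iy$, $|y|\le1$, the outward component of $h$ is $(1+y^2)(cy-1)$. The other faces of $[-1,1]^2$ are equivalent by rotation. By Remark 2 and Theorem 4, under Assumption 1 the field $f$ is universally PT-synchronizable for $|c|<1$, and is not for $|c|>1$.

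In radial and tangential coordinates, the symmetric part of $Dh$ is

$$-|A|^2\begin{pmatrix}3&c\\c&1\end{pmatrix}.$$

Thus the QUAD condition $(x-\tilde x)^\top(f(x)-f(\tilde x))\le\mathcal H_f\|x-\tilde x\|_2^2$ holds on the larger range $|c|\le\sqrt3$.

For an explicit failure, take $a=0$, $c=3/2$, $\Gamma^1=\mathrm{diag}(1,199)$, $\Gamma^2=\mathrm{diag}(199,1)$ and $\mathcal C=T-t$. Then $A_k(t)=\mathrm i^{k-1}\sqrt{g(t)}\,z$ solves (3) on the ring if $z\in\mathbb R^2$ lies in the kernel of

$$\begin{pmatrix}-s-1-\frac1{2\eta}&\frac32s-1\\[2pt]199-\frac32s&-s-199-\frac1{2\eta}\end{pmatrix},\qquad s=|z|^2.$$

For every $\eta\ge1$, the determinant is negative at $s=10$ and positive for large $s$. Hence such a $z\ne0$ exists, and the error diverges at $T$.

Consequently, Theorem 2 in the June 2022 arXiv version of [5] needs more than QUAD. Its proof applies QUAD with node weights that vary from component to component. Its conclusion is valid for globally Lipschitz $f$, by Theorem 3, because (4) then has at most linear growth.

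**Example 3 (QUAD is not necessary).** Let $f(x,y)=(y^3-2x^3,\ x^3-2y^3)$. At $(x,0)$, the symmetric part of $Df$ has a positive eigenvalue proportional to $x^2$, so QUAD fails. All four ratios in (7) equal $-1$ on $[-1,1]^2$. Hence $\chi=-1$, and $f$ is universally PT-synchronizable.

## V. Conclusion

For diagonal ICMs satisfying Assumption 1, the worst-case envelope of all admissible MWDCNs is governed exactly by one equation of dimension $2n$. This yields the worst-case transverse growth rate for linear nodes, and a necessary and sufficient condition for PT synchronization with a common bound on the states. For dynamics with a principal part of nonzero index, the sign of the index decides universal PT synchronizability, with or without pinning. The deciding property is the existence of a box on whose faces the principal part points inward. Lorenz oscillators have no such box, and a PT protocol can make them blow up at the time chosen for their synchronization.

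## References

[1] L. M. Pecora and T. L. Carroll, "Master stability functions for synchronized coupled systems," *Phys. Rev. Lett.*, vol. 80, 1998.

[2] W. Lu and T. Chen, "New approach to synchronization analysis of linearly coupled ordinary differential systems," *Physica D*, vol. 213, 2006.

[3] T. Chen, X. Liu, and W. Lu, "Pinning complex networks by a single controller," *IEEE Trans. Circuits Syst. I*, vol. 54, 2007.

[4] Y. Song, Y. Wang, J. Holloway, and M. Krstic, "Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time," *Automatica*, vol. 83, 2017.

[5] L. Xu and X. Liu, "Prescribed-time synchronization of multiweighted and directed complex networks," arXiv:2206.13723, 2022; journal version in *IEEE Trans. Autom. Control*, pp. 8208–8215, 2023.

[6] X. Liu, "Synchronization and control for multi-weighted and directed complex networks," arXiv:2103.15230.

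[7] C. W. Wu, "Synchronization in dynamical systems coupled via multiple directed networks," arXiv:2011.07206.

[8] F. Sorrentino, "Synchronization of hypernetworks of coupled dynamical systems," arXiv:1105.4674.

[9] L. Tang *et al.*, "Master stability functions for complete, intra-layer and inter-layer synchronization in multiplex networks," arXiv:1611.09110.

[10] R. Berner *et al.*, "The multiplex decomposition: An analytic framework for multilayer dynamical networks," arXiv:2103.10373.

[11] C. I. del Genio, J. Gómez-Gardeñes, I. Bonamassa, and S. Boccaletti, "Synchronization in networks with multiple interaction layers," arXiv:1611.05406.

[12] C. I. del Genio, S. Faci-Lázaro, J. Gómez-Gardeñes, and S. Boccaletti, "Mean-field nature of synchronization stability in networks with multiple interaction layers," arXiv:2203.01673.

[13] N. E. Kouvaris, S. Hata, and A. Díaz-Guilera, "Pattern formation in multiplex networks," arXiv:1412.2923.

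[14] J. Ritchie, "A theory for detecting the Turing instability on static and temporal multiplex networks," arXiv:2610.10938.

[15] M. Müller, "Über das Fundamentaltheorem in der Theorie der gewöhnlichen Differentialgleichungen," *Math. Z.*, vol. 26, 1927.

[16] K. N. Chueh, C. C. Conley, and J. A. Smoller, "Positively invariant regions for systems of nonlinear diffusion equations," *Indiana Univ. Math. J.*, vol. 26, 1977.

[17] E. D. Conway and J. A. Smoller, "A comparison technique for systems of reaction-diffusion equations," *Comm. Partial Differential Equations*, vol. 2, 1977.

[18] M. Abate, M. Dutreix, and S. Coogan, "Tight decomposition functions for continuous-time mixed-monotone systems with disturbances," *IEEE Control Syst. Lett.*, vol. 5, 2021.

[19] N. Mizoguchi, H. Ninomiya, and E. Yanagida, "Diffusion-induced blowup in a nonlinear parabolic system," *J. Dynam. Differential Equations*, vol. 10, 1998.

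[20] S. N. Dashkovskiy, B. S. Rüffer, and F. R. Wirth, "Small gain theorems for large scale systems and construction of ISS Lyapunov functions," *SIAM J. Control Optim.*, vol. 48, 2010.

[21] V. V. Kozlov and S. D. Furta, *Asymptotic Solutions of Strongly Nonlinear Systems of Differential Equations*. Springer, 2013.

[22] B. Knaster, C. Kuratowski, and S. Mazurkiewicz, "Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe," *Fund. Math.*, vol. 14, 1929.

[23] A. Pogromsky and H. Nijmeijer, "Cooperative oscillatory behavior of mutually coupled dynamical systems," *IEEE Trans. Circuits Syst. I*, vol. 48, 2001.
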